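\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib, enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pb}{\bar{\Phi}}

\begin{document}

\title{Exact Size of Likelihood Ratio Tests for Qualitative Interactions with Any Number of Sub-Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An effect that is strong in one sub-population and negligible in another can be detected by testing whether the largest absolute effect exceeds $\kappa$ times the smallest.
Hudson and Shojaie calibrated the likelihood ratio test of this hypothesis for two sub-populations, using limits taken at fixed parameter values.
In this paper, we study the worst-case type-I error over the whole null region, for any number $K$ of sub-populations.
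Let $\gamma$ be the ratio of the largest to the smallest standard error.
We show that there is an absolute constant $C$, free of $K$ and of the level, such that for $\kappa \geq C\gamma$ the size with normal estimates is exactly the largest of finitely many chi-bar-square tail probabilities.
For $K=2$, we determine the size for every $\kappa$ and find the sharp threshold for validity of the normal critical value.
This threshold is of order $\gamma$, and equals $1+\sqrt{2}$ for equal standard errors; below it, the size of the existing test can approach twice the nominal level.
We also give explicit calibrations that cover all $K$ and $\kappa$, and establish uniform validity with asymptotically normal estimates.
\end{abstract}

\section{Introduction}

A biomarker may predict survival in one subtype of a disease and be nearly uninformative in another.
Likewise, two genes may be tightly co-expressed in one tissue and almost unrelated elsewhere.
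Such patterns are called \textit{absence/presence qualitative interactions}.
Since data cannot confirm that an effect is exactly zero, \citet{hs} proposed to test instead whether one effect is more than $\kappa$ times the other in magnitude.
Their main result gives the limiting distribution of the likelihood ratio statistic at each fixed null parameter, and their p-value is the largest of the limiting tail probabilities.

This result leaves two questions open.
First, it concerns two sub-populations, whereas disease subtypes, tissues and trial centers are often more numerous.
Second, a limit at a fixed parameter does not control the type-I error when the effects are only a few standard errors from zero, as is typical in genomics.

In this paper, we address both questions.
Our main result, Proposition 1, gives the exact size for any number of sub-populations once $\kappa$ passes a threshold that does not depend on that number.
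Proposition 2 treats two sub-populations for all $\kappa$.
It shows that a threshold is necessary and that ours has the right order, and it supplies the correct p-value below the threshold.
Proposition 3 gives fully explicit tests for many sub-populations, and Proposition 4 extends the guarantees to asymptotically normal estimates.

\section{Background}

\subsection{Notation}

Sub-populations are indexed by $g \in \{1,\ldots,K\}$, with $K \geq 2$, and $\theta_g$ is the effect in sub-population $g$.
Until Section 3.5, we observe independent estimates $\hat\theta_g \sim N(\theta_g, s_g^2)$ with known standard errors, and we write $\gamma = \max_g s_g/\min_g s_g$.
For $\kappa > 1$, the relative difference null region is
\[
\Theta_0^\kappa = \Big\{\theta \in \mathbb{R}^K : \max_g |\theta_g| \leq \kappa \min_g |\theta_g| \Big\}.
\]
The likelihood ratio test rejects for large values of the distance
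\[
T = \min_{\theta \in \Theta_0^\kappa} \Big\{ \sum_{g} (\hat\theta_g - \theta_g)^2/s_g^2 \Big\}^{1/2}.
\]

We write $\phi$, $\Phi$ and $\Pb = 1-\Phi$ for the standard normal density, distribution function and tail.
Throughout, $Z$ is a standard normal vector in $\mathbb{R}^K$, and $z_+$ is the coordinatewise positive part of $z$.
For $t>0$, let
\[
B_{K,p}(t) = \sum_{j=1}^K \binom{K}{j} p^j (1-p)^{K-j}\, \PP(\chi^2_j > t^2),
\qquad
B_K(t) = B_{K,1/2}(t) = \PP(\|Z_+\| > t).
\]

\subsection{Pointwise and Uniform Control of Size}

The test that rejects when $T>t$ has size
\[
\rho(t) = \sup_{\theta \in \Theta_0^\kappa} \PP_\theta(T > t).
\]
Evaluated at the observed statistic, $\rho$ is the exact p-value.
Because $\Theta_0^\kappa$ is a cone, $\rho$ does not change when all standard errors are multiplied by a common factor.
Hence, if a critical value is too small, increasing all sample sizes proportionally does not repair it.
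The offending parameters merely move toward the origin at rate $n^{-1/2}$, where limits at fixed $\theta$ do not see them.

\subsection{Existing Methodology}

For $K=2$, $T$ is the positive part of the standardized statistic of \citet{hs}, whose p-value is
\begin{equation}
\max\{\Pb(t),\ \PP_0(T>t)\}. \label{eq:hs}
\end{equation}
The two terms are the limits at the non-zero boundary points and at the origin.
They also express the rejection probability at local parameters through bivariate normal probabilities, but do not maximize it over the null region.

In general, pointwise limits of likelihood ratio statistics are distances to tangent cones \citep{chernoff, drton}.
These limits can be poor approximations near a singular point \citep{mitchell}.
A uniform bound is easily obtained here: since $\Theta_0^\kappa$ is a union of lines, $\rho(t) \leq \PP(\chi^2_{K-1} > t^2)$.
However, this bound makes no use of $\kappa$.

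The closest exact results concern the hypothesis that all effects have the same sign.
For independent estimates, \citet{gs} showed that the size of the likelihood ratio test is $B_{K-1}(t)$.
For two correlated estimates, \citet{rcs} and \citet{mms} showed that the one-sided normal critical value is valid under non-negative correlation, and that the size is otherwise given by a one-dimensional search.
\citet{kim} treats any number of correlated estimates.
The null region in these papers consists of two opposite convex cones.
Ours consists of $2^K$ cones, each unbounded only through a common scale, so no effect can be sent to infinity while the others are held fixed.
We are not aware of an earlier determination of $\rho$, even for $K=2$.

\section{Proposed Methodology}

\subsection{Likelihood Ratio Statistic for Several Sub-Populations}

The null hypothesis holds when a single window $[m,\kappa m]$ contains every $|\theta_g|$.
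Accordingly, let
\[
D_g(m) = s_g^{-1}\, \mathrm{dist}\big(|\hat\theta_g|, [m, \kappa m]\big).
\]
Natural candidates for the least favorable parameter place a set $S$ of the effects at the top of a distant window and the others at the bottom.
Define $w^S_g = -\kappa/s_g$ for $g \in S$ and $w^S_g = 1/s_g$ for $g \notin S$, and let
\[
T_S = \min_{h \in \mathbb{R}} \|(Z + h w^S)_+\|,
\qquad
Q(t) = \max_{S \subseteq \{1,\ldots,K\}} \PP(T_S > t).
\]
If $S$ or its complement is empty, then $T_S = 0$.
In general, $T_S$ is the distance from $Z$ to the polyhedral convex cone $\{z : z + hw^S \leq 0 \text{ for some } h\}$.
Thus $T_S^2$ has a chi-bar-square distribution, that is, a mixture of chi-square distributions \citep{ss}.
It can be simulated by one-dimensional convex minimization, and with equal standard errors its law depends on $S$ only through $|S|$.

\begin{lemma}
We have $T = \min_{m \geq 0} \|D(m)\|$.
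For all $t>0$, $\rho(t) \geq Q(t) \geq \Pb(t)$, and $Q(t) = \Pb(t)$ when $K=2$.
\end{lemma}

All proofs are given in the Appendix.

\subsection{Exact Size of the Relative Difference Test}

When the window is at a finite location, two phenomena compete.
An estimate near the bottom of the window can change sign and return to the window in absolute value, which lowers $T$.
An estimate can also leave through the far end of the window, which raises $T$.
The second phenomenon has more opportunities to occur as $K$ grows, so one might expect that $\kappa$ must grow with $K$ for the first to prevail.
Our main result shows that it need not.

\begin{proposition}
There is an absolute constant $C$ with the following property.
For every $K \geq 2$, all standard errors, every $\kappa \geq C\gamma$, and every $t>0$ with $Q(t) \leq 1/2$,
\[
\sup_{\theta \in \Theta_0^\kappa} \PP_\theta(T > t) = Q(t).
\]
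In particular, for every $\alpha \in (0,1/2)$, the test that rejects when $T>Q^{-1}(\alpha)$ has size exactly $\alpha$.
\end{proposition}

The proof couples $T$ with a version of $T_S$ in which $h$ is restricted to a bounded interval.
Sign changes make this coupling hold with a small margin to spare.
We then bound the cost of restricting $h$ in two ways: by a change of measure, which is effective for small $K$, and by a pathwise inequality, which is effective for large $K$.
The better of the two bounds is always smaller than the margin.

\subsection{Sharp Threshold for Two Sub-Populations}

For $K=2$, the alternative region consists of four wedges, and a planar argument covers every $\kappa$.
The least favorable parameter always gives the larger effect to the less precisely estimated sub-population.
The normal tail is exact precisely when, after standardization, the null wedges are at least as wide as every alternative wedge.
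This occurs when $\kappa$ is at least
\[
\kappa_*(\gamma) = \left[ \frac{3(1+\gamma^2) + \{9(1+\gamma^2)^2 - 4\gamma^2\}^{1/2}}{2} \right]^{1/2}.
\]

\begin{proposition}
Let $K=2$, $s_1 \geq s_2$, $\kappa>1$ and $t>0$.
\begin{enumerate}[(i)]
\item $\rho(t) = \sup_{m \geq 0} \PP_{(\kappa m, m)}(T>t)$.
\item If $\kappa \geq \kappa_*(\gamma)$, then $\rho(t) = \Pb(t)$. If $\kappa < \kappa_*(\gamma)$, then $\rho(t) > \Pb(t)$.
\item $\rho(t) \leq 2\Pb(t)$, and $\rho(t) \to 2\Pb(t)$ as $\kappa \downarrow 1$.
\item If $\gamma \leq \kappa$ and $0<\alpha \leq 1/4$, the nominal level $\alpha$ test based on \eqref{eq:hs} rejects exactly when $\Pb(T)<\alpha$.
Its size is therefore $\alpha$ if $\kappa \geq \kappa_*(\gamma)$, and exceeds $\alpha$ otherwise.
\end{enumerate}
\end{proposition}

The probability in (i) is a sum of four bivariate normal probabilities, so the exact p-value requires only a one-dimensional search.
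We have $\kappa_*(1) = 1+\sqrt2$ and $\kappa_*(\gamma) > \sqrt{3}\,\gamma$.
The condition $\kappa \geq C\gamma$ in Proposition 1 is therefore optimal up to the value of $C$.

\begin{remark}
With equal standard errors, the size of the test based on \eqref{eq:hs} approaches $2\alpha$ as $\kappa \downarrow 1$.
The excess fades quickly as $\kappa$ grows.
At $\kappa=2$ it is positive but numerically negligible, as $\rho(t) \leq \Pb(t) + \Pb(5t)$.
\end{remark}

\subsection{Explicit Calibration for Many Sub-Populations}

Our proof of Proposition 1 does not give a practical value of $C$, so we complement it with explicit results.
They use $B_K$, which is the Gail--Simon tail probability for $K+1$ sub-populations.
To cover small $\kappa$, we widen the windows, borrowing the equation that \citet{im} use for confidence intervals under partial identification.
Let $\delta_g(m)>0$ solve
\[
\Phi\{\delta + (\kappa-1)m/s_g\} - \Phi(-\delta) = 1/2,
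\]
and define $\tilde T = \inf_{m \geq 0}\|\{D(m) - \delta(m)\}_+\|$.
The correction $\delta_g(m)$ is below $0.68$ and decreases to zero as $m \to \infty$.

\begin{proposition}
Let $K \geq 2$ and $t>0$.
\begin{enumerate}[(i)]
\item If $\kappa \geq 4\gamma$, then $Q(t) \leq \rho(t) \leq B_K(t)$.
\item For every $\kappa>1$ and all standard errors, $Q(t) \leq \sup_{\theta \in \Theta_0^\kappa}\PP_\theta(\tilde T>t) \leq B_K(t)$.
\item If $K \to \infty$ with $\kappa$ fixed and $\gamma$ bounded, then $\sup_{t>0}\{B_K(t) - Q(t)\} \to 0$.
\end{enumerate}
\end{proposition}

Thus the critical value $B_K^{-1}(\alpha)$ is valid in (i) and (ii), and the resulting sizes tend to $\alpha$ as $K$ grows.
For large $K$, its square is about half of the $\chi^2_{K-1}$ critical value.

\subsection{Estimated Standard Errors and Test Inversion}

We now drop exact normality.
For $\alpha \in (0,1/2)$, let $c_\alpha(s)$ solve $\rho(t) = \alpha$ when the standard errors are $s$.
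Propositions 1, 2 and 3(i) evaluate or bound this quantity.
Write $T(\hat\theta; \hat s)$ for the statistic computed with estimated standard errors.

\begin{proposition}
Fix $K$ and $\kappa$, and let $\mathcal{P}_0$ be a family of distributions with $\theta(P) \in \Theta_0^\kappa$.
Suppose that for every sequence $P_n \in \mathcal{P}_0$ there are $s_{g,n}>0$, with $\max_g s_{g,n}/\min_g s_{g,n}$ bounded, such that under $P_n$
\[
\big( \{\hat\theta_g - \theta_g(P_n)\}/s_{g,n} \big)_{g \leq K} \to_d N(0, I_K),
\qquad
\hat s_g/s_{g,n} \to_p 1 \quad (g \leq K).
\]
Then $\limsup_{n} \sup_{P \in \mathcal{P}_0} P\{T(\hat\theta; \hat s) > c_\alpha(\hat s)\} \leq \alpha$.
\end{proposition}

Following \citet{hs}, one can invert the tests over $\kappa$.
The infimum of the values that are not rejected is a lower $1-\alpha$ confidence bound for $\max_g|\theta_g|/\min_g|\theta_g|$.
Inversion always involves values of $\kappa$ near one, where the correction in Proposition 2 is largest.

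\section{Data Example}

Table 1 of \citet{hs} lists twelve genes whose association with survival differs in strength between two breast cancer subtypes.
The reported lower bounds on the ratio range from $1.01$ to $2.04$, so all lie below $\kappa_*$.
From the published, rounded, estimates and standard errors, the limit of $T$ as $\kappa \downarrow 1$ ranges from $1.65$ (SOS1) to $2.72$ (APC).
By Proposition 2(iii), the corresponding exact p-values range from $.10$ to $.007$.
All twelve differences thus remain significant at the level $.10$ used in that analysis.
At level $.05$, five are significant, whereas the one-sided normal tail would select all twelve.

\section{Discussion}

We have shown that, above a threshold on $\kappa$ that is free of the number of sub-populations and of the level, the size of the relative difference test is determined by its behavior at infinitely strong effects.
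For two sub-populations, we located the threshold exactly and found the size on both sides of it.

Some questions remain.
We know that $C \geq 1+\sqrt{2}$, but we have not evaluated the large constant that our proof yields.
For $K \geq 3$ and $\kappa < C\gamma$, we provide valid tests and bounds on their size, but no exact formula.
Finally, our results require independent estimates, and they concern calibration rather than optimality of power.

\appendix

\section*{Appendix}

\subsection*{Preliminary Results}

By rescaling and changing signs, we assume in the normal model that $\min_g s_g = 1$ and that every $\theta_g \geq 0$.
A scalar subtracted from a vector is subtracted from each coordinate.
We use the following facts.

\begin{enumerate}[(F1)]
\item If $f$ is $1$-Lipschitz and $\PP\{f(Z)>t\} \leq \Pb(z)$, then $\PP\{f(Z)>t+x\} \leq \Pb(z+x)$ for all $x \geq 0$.
This is the Gaussian isoperimetric inequality \citep{borell, st}.
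It applies to $T$, $T_S$, $\|Z_+\|$ and $D_g(m)$, and hence to the tails $\rho$, $Q$ and $B_K$.

\item By log-concavity, $\Pb(x+y) \leq 2\Pb(x)\Pb(y)$ for $x,y \geq 0$.
Also, $e^{x^2/2}\Pb(x)$ is decreasing.
The latter gives $\Pb(\sqrt{x^2+c^2}) \leq e^{-c^2/2}\Pb(x)$ for $x \geq 0$, and hence, by coordinatewise stochastic ordering,
\begin{equation}
\PP\Big\{\sum_g (Z_{g,+}^2 - c^2)_+ > t^2\Big\} \leq B_{K,p}(t), \qquad p = e^{-c^2/2}/2. \label{eq:thin}
\end{equation}

\item If $\Pi$ is a non-zero entire power series with non-negative coefficients and $0<l<u$, then $\Pi(ux)/\Pi(lx)$ is non-decreasing in $x>0$.
This holds because $\log \Pi(e^v)$ is convex in $v$.

\item If $\epsilon \geq 0$ and $\|(y-\epsilon)_+\|>t>0$, then $\|y_+\|>t+\epsilon$.
Indeed, with $x = (y-\epsilon)_+$, we have $\|y_+\|^2 \geq \|x\|^2 + 2\epsilon\sum_g x_g + \epsilon^2$.

\item If $y \geq 0$ is supported on $\{g: Z_g>0\}$ and $\langle y, w^S\rangle = 0$, then $T_S^2 \geq \|Z_+\|^2 - \|Z_+-y\|^2$.
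Indeed, for every $h$, $\|(Z+hw^S)_+\|^2 \geq 2\langle y, Z + hw^S\rangle - \|y\|^2 = 2\langle y, Z_+\rangle - \|y\|^2$.
\end{enumerate}

\begin{proof}[\textbf{Proof of Lemma 1}]
The formula for $T$ follows by minimizing each coordinate over $|\theta_g| \in [m,\kappa m]$ and then minimizing over $m$.

Fix $S$.
Take $\hat\theta_g = \kappa m + s_gZ_g$ for $g \in S$ and $\hat\theta_g = m - s_gZ_g$ otherwise; this corresponds to a null parameter.
Whenever all $\hat\theta_g$ are positive, $D_g(m+h) \geq (Z_g + hw_g^S)_+$ for all $g$ and all $h \geq -m$, so $T \geq T_S$.
Letting $m \to \infty$ gives $\rho \geq Q$.

If $K=2$ and $|S|=1$, then $T_S$ is the distance from $Z$ to a half-plane bounded by a line through the origin, so its tail is $\Pb$.
For general $K$, discarding all but two coordinates gives $Q \geq \Pb$.
\end{proof}

\subsection*{Theoretical Results for the Exact Size}

The error terms below are multiples of $B_K$, so we begin by comparing $B_K$ with $Q$.
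Lemmas 2--5 hold for all $\kappa>1$ and all standard errors.

\begin{lemma}
For $t>0$ and $0<\epsilon \leq 1$, $B_K(t+\epsilon) \leq 288 K^2 \epsilon^{-2} Q(t)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 2}]
Let $Y = Z_+$, $R = \|Y\|$ and $J = \{g : Z_g>0\}$.
We first condition on $J$, with $|J| \geq 2$.
The $Y_g$, $g \in J$, are then independent and half-normal, and $R^2 \sim \chi^2_{|J|}$ is independent of $Y/R$.

Put $S_k = \{1,\ldots,k\}$.
The sequence $\langle Y, w^{S_k}\rangle$, $k = 0,\ldots,K$, is non-increasing, starts positive, ends negative, and almost surely never vanishes.
It therefore changes sign at exactly one step $k$, and this $k$ lies in $J$.
Define
\[
a_k = \sum_{g>k} Y_g/s_g - \kappa \sum_{g<k} Y_g/s_g,
\qquad
b_k = s_k \max(-a_k,\, a_k/\kappa) \geq 0.
\]
The sign change occurs at $k$ if and only if $a_k + Y_k/s_k > 0 > a_k - \kappa Y_k/s_k$, that is, $Y_k>b_k$.
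For this $k$, let $O = Y_k - b_k$.
Replacing $Y_k$ by $b_k$ produces a non-negative vector orthogonal to $w^{S_{k-1}}$ or to $w^{S_k}$.
By (F5),
\begin{equation}
\max_{0 \leq k \leq K} T_{S_k}^2 \geq R^2(1-U^2), \qquad U = O/R. \label{eq:chain}
\end{equation}
Since $b_k$ does not involve $Y_k$, (F2) gives
\[
\PP(O>x \mid J) = \sum_{k \in J}\PP(Y_k>b_k+x \mid J) \leq 2\Pb(x)\sum_{k \in J}\PP(Y_k>b_k \mid J) = 2\Pb(x).
\]
Hence, for $0<x \leq 1$,
\[
\PP(U^2 \leq x \mid J) \geq \PP(O \leq x \mid J) - \PP(R^2<x \mid J) \geq 0.68x - x/2 \geq x/6.
\]
Moreover, $U$ is a function of $Y/R$, so it is independent of $R$ given $J$.

Let $\delta = \epsilon/2$.
If $R>t+\delta$ and $U^2 \leq \delta/(t+\delta)$, the right side of \eqref{eq:chain} exceeds $t^2$.
Also, $\PP(|J| \geq 2) \geq 1/4$, and $R$ is stochastically increasing in $|J|$.
As $T_{S_0} = T_{S_K} = 0$, a union bound yields
\begin{equation}
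KQ(t) \geq \frac{\delta}{24(t+1)} B_K(t+\delta). \label{eq:union}
\end{equation}

It now suffices to show that $(t+1)B_K(t+2\delta) \leq 3\sqrt{K}\delta^{-1}B_K(t+\delta)$.
This is clear if $t \leq 2\sqrt K$.
Otherwise, write $B_K(t+\delta) = \Pb(z)$.
Markov's inequality gives $B_K(\sqrt K) \leq 1/2$, so $z \geq t - \sqrt{K} \geq t/2$ by (F1).
By (F1) and (F2), $B_K(t+2\delta) \leq e^{-\delta t/2}B_K(t+\delta)$.
Finally, $(t+1)e^{-\delta t/2} \leq 2/\delta$.
\end{proof}

\begin{lemma}
For each $p \in (0,1/2)$ there are $A_p, c_p>0$, depending only on $p$, such that $B_{K,p}(t) \leq A_p e^{-c_pK}B_K(t)$ whenever $t>0$ and $Q(t) \leq 1/2$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 3}]
Write the $\chi_j$ density as $d_jx^{j-1}e^{-x^2/2}$, and let $\Pi(x) = \sum_{j=1}^K \binom Kj d_jx^j$.
Then
\[
-B_{K,p}'(x) = (1-p)^K x^{-1}e^{-x^2/2}\,\Pi\{xp/(1-p)\}.
\]
By (F3), $B'_{K,p}/B'_K$ is non-increasing, and hence so is $B_{K,p}/B_K$.
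The latter ratio is also at most one.

Fix $\tau \in (p,1/2)$.
If $Q(t) \leq 1/2$, then Lemma 2 and (F1) give
\[
B_K(t+K^{1/4}+1) \leq 288K^2\,\Pb(K^{1/4}),
\]
and the right side tends to zero.
Since $\|Z_+\|^2/K \to_p 1/2$, this forces $t^2 \geq \tau K$ once $K$ exceeds a number depending only on $\tau$.
For such $K$,
\[
B_{K,p}(t)/B_K(t) \leq B_{K,p}(\sqrt{\tau K})/B_K(\sqrt{\tau K}).
\]
The denominator on the right tends to one.
The numerator is exponentially small in $K$ by Chernoff's bound, because it is the probability that $K$ independent, identically distributed sub-exponential variables with mean $p$ have average above $\tau$.
The remaining values of $K$ are absorbed into $A_p$.
\end{proof}

The next lemma bounds the cost of restricting the minimization in $T_S$ to an interval.

\begin{lemma}
Let $S$ be non-empty, let $v$ be a positive multiple of $w^S$, and let $\eta \in [0,\infty)^K$ vanish on $S$.
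Suppose that $|v_g| \geq \Lambda>0$ for $g \in S$, and that $v_g^2+\eta_g^2 \geq c_0^2>0$ for all $g$.
There are $A,c>0$, depending only on $c_0$, such that whenever $t>0$ and $Q(t) \leq 1/2$,
\[
\PP\Big\{\min_{|x| \leq 1}\|(Z-\eta+xv)_+\|>t\Big\} \leq Q(t) + AK^{-2}e^{-c\Lambda^2}B_K(t).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 4}]
The function $F(x) = \|(Z-\eta+xv)_+\|^2$ is convex, with $F'(x) = 2\langle v, (Z-\eta+xv)_+\rangle$.
If $F'(-1) \leq 0 \leq F'(1)$, its minimum over $[-1,1]$ is its global minimum, which is at most $T_S^2$.
The event in the lemma is therefore contained in $\{T_S>t\} \cup E_v \cup E_{-v}$, where
\[
E_u = \big\{\langle u, (Z-\eta+u)_+\rangle<0,\ \ \|(Z-\eta+u)_+\|>t\big\}.
\]
We bound $\PP(E_u)$, for $u = \pm v$, in two ways.

\textit{A pathwise bound.}
For all real $z$ and $y$,
\[
(z+y)_+^2 - 2y(z+y)_+ = (z^2-y^2)\mathbf{1}(z+y>0) \leq (z_+^2-y^2)_+.
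\]
Apply this with $z = Z_g-\eta_g$ and $y = u_g$, and sum over $g$.
On $E_u$, we obtain
\[
t^2 < \sum_g \{(Z_g-\eta_g)_+^2 - v_g^2\}_+ \leq \sum_g (Z_{g,+}^2 - c_0^2)_+,
\]
where we used $(z-\eta_g)_+^2 \leq (z_+^2-\eta_g^2)_+$.
By \eqref{eq:thin} and Lemma 3, with $p = e^{-c_0^2/2}/2$,
\begin{equation}
\PP(E_u) \leq A_pe^{-c_pK}B_K(t). \label{eq:largeK}
\end{equation}

\textit{A change of measure.}
With $d = u-\eta$,
\[
\PP(E_u) = \EE\Big[ e^{\langle d,Z\rangle - \|d\|^2/2}\, \mathbf{1}\big(\langle u,Z_+\rangle<0,\ \|Z_+\|>t\big)\Big].
\]
On the event in the indicator, $\langle d, Z_+\rangle \leq 0$, so we may delete this part of the exponent.
Condition on $J = \{g: Z_g>0\}$ and integrate out the negative coordinates.
The exponential is then replaced by a product over $g$, with factor $e^{-d_g^2/2}$ for $g \in J$ and factor $2\Pb(d_g)$ for $g \notin J$.
Every factor is at most $2$, and we claim that some factor is at most $e^{-\Lambda^2/2}$.
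If $u=-v$, any $g \in S$ has $d_g \geq \Lambda$, and $2\Pb(d_g) \leq e^{-d_g^2/2}$ by (F2).
If $u=v$, the condition $\langle v,Z_+\rangle<0$ requires some $g \in J \cap S$, and this $g$ has $|d_g| \geq \Lambda$.
Thus
\begin{equation}
\PP(E_u) \leq 2^Ke^{-\Lambda^2/2}B_K(t). \label{eq:smallK}
\end{equation}

Use \eqref{eq:smallK} if $K \leq \Lambda^2/4$ and \eqref{eq:largeK} otherwise.
Because $K^22^Ke^{-K}$ and $K^2e^{-c_pK/2}$ are bounded in $K$, the lemma follows with $c = \min(1/4, c_p/8)$.
\end{proof}

We next couple the process $D_g(\cdot)$ with a single normal variable.

\begin{lemma}
Fix $g$, $\delta \in \mathbb{R}$ and $0<H<m_0$, and let $m_\pm = m_0 \pm H$.
Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $w = 1/s_g$, and $\PP(m \leq |\hat\theta_g| \leq \kappa m_-) \geq \Phi\{(m_0-m)w+\delta\}$ for all $m \in [m_-,m_+]$;
\item $w = -\kappa/s_g$, and $\PP(m_+ \leq |\hat\theta_g| \leq \kappa m) \geq \Phi\{(m_0-m)w+\delta\}$ for all $m \in [m_-,m_+]$.
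\end{enumerate}
Then there is a standard normal $Z_g$, a function of $\hat\theta_g$ and an independent uniform variable, such that almost surely
\[
D_g(m_0+h) \leq (Z_g + hw - \delta)_+ \quad \text{for all } |h| \leq H.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma 5}]
Let $V \in [-\infty,\infty)$ be the infimum of all $z$ such that $D_g(m_0+h) \leq (z+hw)_+$ for every $|h| \leq H$.
By quantile coupling, it suffices to show that $\PP(V \leq z) \geq \Phi(z+\delta)$ for all real $z$.

On the event appearing in (a) or (b), we have $D_g(m') \leq \{(m'-m)w\}_+$ for all $m' \in [m_-,m_+]$, and so $V \leq (m_0-m)w$.
This settles the case $|z| \leq H|w|$.

Taking $m = m_+$ in (a), or $m=m_-$ in (b), shows that $V=-\infty$ with probability at least $\Phi(-H|w|+\delta)$.
This settles the case $z<-H|w|$.

Finally, let $\bar m = m_-$ in (a) and $\bar m = m_+$ in (b).
The hypothesis gives $\PP\{D_g(\bar m)=0\} \geq \Phi(H|w|+\delta)$.
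By (F1), $\PP\{D_g(\bar m) \leq x\} \geq \Phi(H|w|+x+\delta)$ for $x \geq 0$.
For $m' \in [m_-,m_+]$ we have $D_g(m') \leq D_g(\bar m) + (m'-\bar m)w$, so $V \leq D_g(\bar m) + H|w|$.
This settles the case $z>H|w|$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 1}]
By Lemma 1, we need only show that $\PP_\theta(T>t) \leq Q(t)$ for each null $\theta$.
Put $m_0 = \max_g\theta_g/\kappa$, so that every $\theta_g$ lies in $[m_0,\kappa m_0]$.
Note that $s_g \geq 1$ and $\kappa/s_g \geq C$ for all $g$.

We first fix some absolute constants.
Choose $p \in (0,1/4]$ so small that
\[
288K^2\min\big(2^Kp,\ A_{1/4}e^{-c_{1/4}K}\big) \leq 1 \quad \text{for all } K \geq 2.
\]
Define $L>0$ by $p = e^{-L^2/2}/2$, and let $m_1 = \Pb(L+1)/4$.
Each requirement on $C$ below involves only absolute constants.

\textit{Case 1: $m_0 \leq m_1$.}
For large $C$,
\[
\PP\{D_g(2m_1)>0\} \leq 2m_1 + 2\Pb(Cm_1) \leq \Pb(L+1).
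\]
By (F1), $D_g(2m_1)$ is stochastically smaller than $(Z_g-L-1)_+$.
Independence, (F4) and \eqref{eq:thin} then give
\[
\PP_\theta(T>t) \leq \PP\{\|(Z-L)_+\|>t+1\} \leq B_{K,p}(t+1).
\]
Comparing mixture weights gives $B_{K,p} \leq 2^KpB_K$, and stochastic ordering gives $B_{K,p} \leq B_{K,1/4}$.
By Lemma 3, the choice of $p$, and Lemma 2,
\[
B_{K,p}(t+1) \leq B_K(t+1)/(288K^2) \leq Q(t).
\]

\textit{Case 2: $m_0>m_1$.}
Let $S = \{g:\theta_g \geq \kappa m_0/2\}$, which is non-empty, and define
\[
\mu_g = m_0/s_g \leq m_0, \qquad \nu_g = \kappa\mu_g \geq Cm_0, \qquad \epsilon = m_1\Pb(3m_0)/40.
\]
Since $\Pb(x) \geq \phi(x+1)$ for $x \geq 0$, there is an absolute $c_1>0$ with
\begin{equation}
\epsilon \geq c_1e^{-9m_0^2}. \label{eq:eps}
\end{equation}
The ratio $\Pb(0.4\nu)/\phi(0.1\nu+1)$ is at most a constant multiple of $e^{-0.07\nu^2}$ for $\nu \geq 0$.
As $m_0>m_1$, we can therefore take $C \geq 11$ so large that
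\begin{equation}
\Pb(0.4\nu_g) \leq \epsilon\,\phi(0.1\nu_g+1) \quad \text{for all } g. \label{eq:far}
\end{equation}

We now verify the hypotheses of Lemma 5 with $H=m_0/10$.
Write $m = m_0(1+y)$, where $|y| \leq 0.1$.
If $g \notin S$, then, since $|\hat\theta_g|$ is stochastically increasing in $\theta_g$,
\begin{align*}
\PP(m \leq |\hat\theta_g| \leq 0.9\kappa m_0)
&\geq \Phi(-\mu_gy) + \Pb(3\mu_g) - 2\Pb(0.4\nu_g) \\
&\geq \Phi(-\mu_gy) + \Pb(3\mu_g)/2
\ \geq\ \Phi\{-\mu_gy+\Pb(3\mu_g)\}.
\end{align*}
The last two steps use \eqref{eq:far} and $\phi \leq 1/2$.
Thus (a) holds with $\delta = \Pb(3\mu_g)$.
If $g \in S$, then $0.5\nu_g - 1.1\mu_g \geq 0.4\nu_g$, and \eqref{eq:far} gives
\[
\PP(1.1m_0 \leq |\hat\theta_g| \leq \kappa m) \geq \Phi(\nu_gy) - \Pb(0.4\nu_g) \geq \Phi(\nu_gy-\epsilon).
\]
Thus (b) holds with $\delta=-\epsilon$.
Lemma 5 provides independent standard normal variables $Z_1,\ldots,Z_K$.

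Next, we shift the window slightly so that every coordinate gains $\epsilon$.
Let $v = m_0w^S/20$, and let $\eta_g = \Pb(3\mu_g)/2$ for $g \notin S$ and $\eta_g=0$ for $g \in S$.
For $|x| \leq 1$, the value $h = 2\epsilon+xm_0/20$ satisfies $|h| \leq H$.
Off $S$, we have $w_g^S \leq 1$ and $\eta_g \geq 3\epsilon$; on $S$, we have $w_g^S \leq -1$.
Therefore,
\[
D_g(m_0+2\epsilon+xm_0/20) \leq (Z_g-\eta_g+xv_g-\epsilon)_+ \quad \text{for all } g \text{ and } |x| \leq 1.
\]
By (F4), $T>t$ implies $\min_{|x| \leq 1}\|(Z-\eta+xv)_+\|>t+\epsilon$.

Lemma 4 applies at $t+\epsilon$, with $\Lambda = Cm_0/20$ and $c_0 = \Pb(3)/2$.
Indeed, $\Lambda \geq c_0$ for large $C$, while for $g \notin S$ we have $v_g \geq 1/20$ if $\mu_g \geq 1$ and $\eta_g \geq c_0$ otherwise.
Because $Q(t) \leq 1/2$, (F1) and (F2) give
\[
Q(t+\epsilon) \leq 2\Pb(\epsilon)Q(t) \leq (1-\epsilon/2)Q(t).
\]
Combining this with Lemmas 4 and 2,
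\[
\PP_\theta(T>t) \leq Q(t+\epsilon) + AK^{-2}e^{-c\Lambda^2}B_K(t+\epsilon)
\leq \Big(1-\frac\epsilon2 + 288A\epsilon^{-2}e^{-cC^2m_0^2/400}\Big)Q(t).
\]
By \eqref{eq:eps}, the last factor in parentheses is at most one for all $m_0>m_1$ once $C$ is large enough.
\end{proof}

\subsection*{Theoretical Results for Two Sub-Populations}

\begin{proof}[\textbf{Proof of Proposition 2}]
Let $X = (\hat\theta_1/s_1,\hat\theta_2/s_2)$, and define
\[
a = \arctan(\gamma/\kappa), \qquad b = \arctan\{1/(\gamma\kappa)\} \leq a, \qquad \omega = \pi/2-a-b>0.
\]
In these coordinates, the alternative consists of wedges of half-angle $a$ about the first axis and of half-angle $b$ about the second.
The four null wedges have angle $\omega$.
By symmetry, we take $\EE X = r(\cos\psi,\sin\psi)$ with $\psi \in [a,\pi/2-b]$.
The ray $\psi=a$ corresponds to $\theta_1=\kappa\theta_2$.

We first prove (i).
On the circle of radius $R>t$, the rejection region is the set $\mathcal{A}$ of angles $\varphi$, taken modulo $\pi$, with $|\varphi|<a-\delta$ or $|\varphi-\pi/2|<b-\delta$, where $\delta = \arcsin(t/R)$.
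Pairing antipodal points and expanding the resulting hyperbolic cosine gives
\[
\PP_\theta(T>t) = \frac{e^{-r^2/2}}{\pi}\sum_{j \geq 0}\int_t^\infty \frac{(rR)^{2j}}{(2j)!}\,G_{j,R}(\psi)\,e^{-R^2/2}R\,dR,
\qquad
G_{j,R}(\psi) = \int_{\mathcal A}\cos^{2j}(\varphi-\psi)\,d\varphi.
\]
It suffices to show that each $G=G_{j,R}$ with $j \geq 1$ is maximized over $[a,\pi/2-b]$ at $a$.
We use a special case of the variation diminishing property of this kernel \citep{ps}, which we verify directly.

Let $M_l(\psi) = \int_{\psi-l}^{\psi+l}\cos^{2j}\varphi\,d\varphi$ and $\Pi(z) = (1+z)^{2j}-(1-z)^{2j}$.
For $\psi,l \in [0,\pi/2)$,
\[
M_l'(\psi) = -(\cos\psi\cos l)^{2j}\,\Pi(\tan\psi\tan l) \leq 0.
\]
If $\delta \geq b$, then $G = M_{(a-\delta)_+}$ is non-increasing, as required.
If $\delta<b$, then $G$ is a constant plus $M_l-M_u$, where $l = a-\delta$ and $u = \pi/2-b+\delta$.
By (F3), $G'$ changes sign at most once, and only from negative to positive.
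So $G$ is maximized at an endpoint.
With integrand $\cos^{2j}\varphi$ throughout,
\begin{align*}
G(a)-G(\pi/2-b)
&= \Big(\int_\delta^{2a-\delta}+\int_{\omega+\delta}^{\omega+2b-\delta}\Big) - \Big(\int_\delta^{2b-\delta}+\int_{\omega+\delta}^{\omega+2a-\delta}\Big) \\
&= M_{a-b}(a+b-\delta)-M_{a-b}(\pi/2-\delta) \geq 0.
\end{align*}
This proves (i).

We now prove (ii).
Take $\psi=a$, and rotate $X$ to independent coordinates $x \sim N(r,1)$ and $y \sim N(0,1)$.
The rejection region is the disjoint union of $\pm W_1$ and $\pm W_2$, where
\begin{align*}
W_1 &= \{y<-t,\ \ y\cos 2a+x\sin 2a>t\},\\
W_2 &= \{y\cos\omega-x\sin\omega>t,\ \ x\sin(\omega+2b)-y\cos(\omega+2b)>t\}.
\end{align*}
These are the points at depth greater than $t$ in the wedges with angular ranges $(-2a,0)$ and $(\omega,\omega+2b)$.
Since $\omega+2b \leq \pi/2$, we have $W_2 \subset \{x>t\}$.
The same is true of $W_1$ if $2a \leq \pi/2$.
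Let $q(x) = \PP(T>t \mid x)$, an even function that does not depend on $r$, and put
\[
\ell_1(x) = x\tan 2a-t\sec 2a, \qquad \ell_2(x) = x\tan\omega+t\sec\omega.
\]
If $2a<\pi/2$ and $x>0$, then
\begin{equation}
q(x) \leq \big[\Pb(t)-\Pb\{\ell_1(x)\}\big]_+ + \Pb\{\ell_2(x)\}. \label{eq:section}
\end{equation}
Because $\ell_2(x)>t$, the right side is at most $\Pb(t)$ whenever $\ell_1(x) \leq \ell_2(x)$.
This step amounts to reflecting $W_2$ across the null ray, a device that \citet{mms} use for sign congruence.
If $2a \leq \omega$, then $\ell_1 \leq \ell_2$ on $(0,\infty)$, so (i) and Lemma 1 give $\rho(t) = \Pb(t)$.

Suppose instead that $2a>\omega$.
As $x \to \infty$, $\PP(W_2 \mid x) = \{1+o(1)\}\Pb\{\ell_2(x)\}$.
For large $x$, the shortfall $\Pb(t)-\PP(W_1 \mid x)$ is zero if $2a \geq \pi/2$, and is $\Pb\{\ell_1(x)\} = o[\Pb\{\ell_2(x)\}]$ otherwise.
Hence there is an $x_0$ such that $q(x)>\Pb(t)$ for $|x| \geq x_0$.
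It follows that
\[
\PP_\theta(T>t)-\Pb(t) \geq \int_{x_0+1}^{x_0+2}\{q(x)-\Pb(t)\}\phi(x-r)\,dx - \int_{-x_0}^{x_0}\phi(x-r)\,dx,
\]
which is positive for large $r$.

The condition $2a \leq \omega$ says that $3a+b \leq \pi/2$.
As $\kappa$ increases from $1$ to $\infty$, $3a+b$ decreases from a value above $\pi/2$ to zero.
It is an argument of $(\kappa+i\gamma)^3(\gamma\kappa+i)$, whose real part is $\gamma\{\kappa^4-3(1+\gamma^2)\kappa^2+\gamma^2\}$.
The only root of this polynomial in $(1,\infty)$ is $\kappa_*(\gamma)$, which proves (ii).

For (iii), the line $y=0$ lies in the null region, so $T \leq |y|$ and $q \leq 2\Pb(t)$.
Conversely, $\theta=(m,m)$ is null for every $\kappa$, and $T \to \big||\hat\theta_1|-|\hat\theta_2|\big|/(s_1^2+s_2^2)^{1/2}$ as $\kappa \downarrow 1$.
The tail probability of this limit tends to $2\Pb(t)$ as $m \to \infty$.

For (iv), $\gamma \leq \kappa$ means that $2a \leq \pi/2$, so $q$ vanishes on $[-t,t]$.
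Thus $\PP_0(T>t) \leq 4\Pb(t)^2$, and \eqref{eq:hs} equals $\Pb(t)$ whenever $\Pb(t) \leq 1/4$.
The claim about the size follows from (ii).
\end{proof}

To verify the bound in Remark 1, note that for $\gamma=1$ and $\kappa=2$ we have $\ell_1(x) = (4x-5t)/3$ and $\ell_2(x) = (3x+5t)/4$.
If $\ell_1(x)>\ell_2(x)$, then $\ell_2(x)>5t$.
So \eqref{eq:section} gives $q \leq \Pb(t)+\Pb(5t)$.

\subsection*{Theoretical Results for Explicit Calibration}

\begin{proof}[\textbf{Proof of Proposition 3}]
Let every $\theta_g$ lie in $[m,\kappa m]$, and let $\xi$ be standard normal.

We first prove (i), where only the upper bound is needed.
It suffices to find a non-random $m^* \geq m$ such that $\PP\{D_g(m^*)>0\} \leq 1/2$ for all $g$.
By (F1), each $D_g(m^*)$ is then stochastically smaller than $Z_{g,+}$, and $T \leq \|D(m^*)\|$.

For $0<l<u$, the derivative of $\PP(l \leq |\mu+\xi| \leq u)$ in $\mu \geq 0$ is
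\[
2\phi(\mu)\big\{e^{-l^2/2}\sinh(l\mu)-e^{-u^2/2}\sinh(u\mu)\big\}.
\]
By (F3), this probability is unimodal in $\mu$, so we need only consider $\theta_g=m$ and $\theta_g=\kappa m$.
With $k=\kappa/s_g \geq 4$, the values of $\PP\{D_g(m^*)>0\}$ at these two points are
\begin{gather*}
\PP(|m+s_g\xi|<m^*)+\PP(|m/s_g+\xi|>km^*),\\
\PP(|km+\xi|<m^*/s_g)+\Pb\{k(m^*-m)\}+\Pb\{k(m^*+m)\}.
\end{gather*}
Each term is non-increasing in $s_g$ and in $k$.
We may therefore take $s_g=1$ and $\kappa=4$.

If $m \leq 1/2$, choose $m^*=0.6$.
The probability $\PP(0.6 \leq |\mu+\xi| \leq 2.4)$ exceeds $0.53$ at $\mu=0$ and $0.57$ at $\mu=2$.
By unimodality, it exceeds $1/2$ at $\mu=m$ and $\mu=4m$.

If $m>1/2$, choose $m^*=m+q/2$, where $q=\Pb(2m)<0.16$.
The normal hazard rate is increasing, so $\Pb(3m)/q$ and $\Pb(5m)/q$ decrease in $m$.
Their values at $m=1/2$ show that $\Pb(3m) \leq 0.43q$ and $\Pb(5m) \leq 0.04q$.
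Using $\phi \leq 0.4$ and $\phi(0.32) \geq 0.375$, the two probabilities are at most
\begin{align*}
\Phi(q/2)-\Pb(2m+q/2)+\Pb(3m)+\Pb(5m) &\leq \tfrac12+(0.2-0.8+0.43+0.04)q<\tfrac12,\\
\Pb(3m-q/2)+\Pb(2q)+\Pb(8m) &\leq \tfrac12+(0.63-0.75+0.04)q<\tfrac12.
\end{align*}

We now prove (ii).
The event $D_g(m) \leq \delta_g(m)$ occurs whenever $\hat\theta_g \in [m-s_g\delta_g(m),\ \kappa m+s_g\delta_g(m)]$.
Over $\theta_g \in [m,\kappa m]$, the probability of this interval is smallest at the endpoints, where it equals $1/2$.
The upper bound follows from (F1), as in (i).
For the lower bound, take a non-empty $S$ and use the construction in the proof of Lemma 1, with $m \to \infty$.
For $g \in S$, $D_g(m') \to \infty$ uniformly over $m' \leq m/2$.
Over $m'>m/2$, $\delta(m') \to 0$ uniformly.
Hence $\liminf \tilde T \geq T_S$ almost surely, and Fatou's lemma applies.

Finally, we prove (iii).
By moving indices into $S$ one at a time, we can arrange that $|\sum_g w_g^S| \leq \kappa+1$.
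Both $S$ and its complement then have cardinality of order $K$.
Let
\[
U_1 = \sum_{g \notin S}w_g^SZ_{g,+}, \qquad U_2 = \sum_{g \in S}|w_g^S|Z_{g,+}.
\]
By Chebyshev's inequality, $U_1/U_2 = 1+O_p(K^{-1/2})$.
Apply (F5) to the vector obtained from $Z_+$ by multiplying its coordinates in $S$ by $U_1/U_2$.
This gives
\[
0 \leq \|Z_+\|^2-T_S^2 \leq (U_1/U_2-1)^2\|Z_+\|^2 = O_p(1).
\]
Thus $(T_S^2-K/2)/\sqrt K$ and $(\|Z_+\|^2-K/2)/\sqrt K$ have the same non-degenerate normal limit, and the difference of their distribution functions tends to zero uniformly.
Since $\PP(T_S>t) \leq Q(t) \leq B_K(t)$, the result follows.
\end{proof}

\subsection*{Theoretical Results for Estimated Standard Errors}

\begin{proof}[\textbf{Proof of Proposition 4}]
Write $\rho(t;s)$ to display the standard errors, and multiply and divide vectors coordinatewise.
For null $\theta$, the definition of $T$ as a distance gives
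\[
T(\theta+sz;s) \leq \|z\|, \quad
|T(x;s)-T(x';s)| \leq \|(x-x')/s\|, \quad
T(x;s') \leq T(x;s)\max_g(s_g/s_g').
\]
Consequently,
\begin{equation}
\sup_{\theta \in \Theta_0^\kappa}\big|T(\theta+s'z';s'')-T(\theta+sz;s)\big| \to 0
\quad \text{as } (z',s',s'') \to (z,s,s). \label{eq:unif}
\end{equation}

Because $T$ is positively homogeneous and $\Theta_0^\kappa$ is a cone, $|\rho(\lambda t;s)-\rho(t;s)|$ is at most the total variation distance between $Z$ and $Z/\lambda$.
So $\rho(\cdot\,;s)$ is continuous on $(0,\infty)$.
It is at least $\Pb$, tends to zero at infinity, and by (F1) is strictly decreasing wherever it is below one.
Hence $c_\alpha(s)$ exists, is positive, and is unique.
For $0<\delta<t$, \eqref{eq:unif} gives
\[
\rho(t+\delta;s)-o(1) \leq \rho(t;s') \leq \rho(t-\delta;s)+o(1) \quad \text{as } s' \to s.
\]
Thus $c_\alpha$ is continuous in $s$.

Now take any sequence $P_n \in \mathcal P_0$.
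The test is unchanged by a common rescaling of $\hat\theta$ and $\hat s$.
After rescaling, every subsequence therefore has a further subsequence along which $s_n \to s \in (0,\infty)^K$.
By Skorokhod's representation, we may assume that the standardized estimation errors converge almost surely to $Z$ and that $\hat s \to s$ almost surely.
By \eqref{eq:unif} and the continuity of $c_\alpha$, the upper limit of the rejection probability along this subsequence is at most $\rho\{c_\alpha(s)-\delta;s\}$ for every small $\delta>0$.
Letting $\delta \downarrow 0$ completes the proof.
\end{proof}

\end{document}
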